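# The spectral cost of merging vertices in linear Schreier graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biregular graph with a short description can be built from $d$ invertible $k\times k$ matrices over $\mathbb F_q$: join each non-zero vector to its $d$ images, then merge the right vertices in groups of $\gamma$. In Caillat-Grenier's experiments, the second eigenvalue of such graphs is close to the optimal value $\rho=\sqrt{d-1}+\sqrt{\gamma d-1}$. What is proved is only that merging multiplies the second eigenvalue by at most $\sqrt\gamma$.

We show that this factor cannot be improved for the most natural way of merging. Fix $q$ and $d,\gamma\ge2$, and merge consecutive vectors. Then, for *every* choice of the matrices, the second eigenvalue is at least $\rho^*-o(1)$ as $k\to\infty$, where $\rho^*=2\sqrt{\gamma(d-1)}>\rho$. For $\gamma\ge3$ it stays a constant factor above $\rho$ for all degrees from $4$ up to a small multiple of $k$. For random binary matrices this excess disappears when $d\gg k^2$.

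For fixed parameters and random matrices, we also characterize the merging rules that give locally tree-like graphs. Finally, for $q=2$, $d=2^s+1$ and odd $\gamma$, we give Ramanujan graphs on which consecutive merging yields $\rho^*+o(1)$ and another rule yields $\rho+o(1)$.

## 1 Introduction

The mixing of a bipartite biregular graph is governed by its second largest eigenvalue. For fixed degrees $d_1,d_2$ and large graphs, this eigenvalue is at least $\sqrt{d_1-1}+\sqrt{d_2-1}-o(1)$ [10]. Graphs meeting this Ramanujan bound exist [11], and random biregular graphs approach it [5]. The exact constant matters, for instance in constructions of unique-neighbour expanders [4].

A random graph is expensive to store, so it is natural to replace random permutations by linear ones. Eberhard and Jezernik [9] proved that a large constant number of random matrices over a fixed field gives an expander on the non-zero vectors. Caillat-Grenier [7] studied these graphs numerically and obtained unbalanced ones by merging vertices on one side. Proposition 2 of [7] shows that merging in groups of $\gamma$ multiplies the second eigenvalue by at most $\sqrt\gamma$. Applied to a $d$-regular Ramanujan graph, it gives
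$$\rho^*=2\sqrt{\gamma(d-1)},\qquad\text{whereas the optimum is}\qquad \rho=\sqrt{d-1}+\sqrt{\gamma d-1}.$$

The experiments in [7] give values near $\rho$, and its conclusion suggests that the merged graphs are nearly optimal. The paper also records one anomaly: after merging, linear permutations do slightly worse than general ones. It remarks that this may depend on which vertices are merged, and leaves the effect unexplained.

We prove that the choice of merged vertices does matter. If the vectors are listed in their usual order and consecutive ones are merged, then for fixed parameters the second eigenvalue is asymptotically at least $\rho^*$. No choice of matrices avoids this, whether random, Toeplitz or explicit. To our knowledge, the only earlier lower bound for these graphs is the general bound $\rho-o(1)$.

The cause is a hidden Abelian group. Merging vectors that differ by $w$ lets a walk perform the translation by $w$. Conjugating by products of the matrices gives many more translations, and these all commute. This is the structure of a lamplighter group, whose spectral theory is studied in [14]. The guiding principle is Kesten's theorem that dividing by an amenable normal subgroup does not change the spectral radius [13]. Abelian obstructions to expansion are known for Cayley graphs [3], Schreier graphs [7] and lifts [2]. Here the obstruction is created by merging, even when the original graph is Ramanujan.

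**Paper content.** Section 2 defines the model. Section 3 states all the results and then proves them.

- Theorem 1 is an explicit lower bound for every merging rule and all matrices. Corollary 1 applies it to consecutive merging.
- Proposition 1 shows that, for locally tree-like graphs, consecutive merging also closes the spectral gap around zero.
- Theorem 2 and Proposition 2 treat growing degree.
- Theorem 3 gives a necessary condition on the rule for approaching $\rho$. For random matrices, the same condition characterizes local tree-likeness.
- Theorem 4 and Corollary 2 show that both $\rho$ and $\rho^*$ can be reached from the same graph.

## 2 Models for merged graphs

### 2.1 Bipartite Schreier graphs and merging rules

Let $q$ be a prime, $X=\mathbb F_q^k\setminus\{0\}$ and $n=q^k-1$. Let $d\ge2$ and $T_1,\dots,T_d\in GL_k(\mathbb F_q)$. The bipartite graph $G$ has a copy of $X$ on each side, and an edge of *colour* $i$ from the left vertex $x$ to the right vertex $T_ix$. Parallel edges are allowed and count as cycles. By *random matrices* we mean independent uniform elements of $GL_k(\mathbb F_q)$.

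**Definition 1.** Let $\gamma\ge2$ divide $n$. A *rule* is a partition $\mathcal P$ of $X$ into *blocks* of size $\gamma$. The *merged graph* $H$ is obtained from $G$ by identifying the right vertices of each block. It has left degree $d$ and right degree $\gamma d$.

**Definition 2.** Read each vector as an integer written in base $q$. The *consecutive rule* has the blocks $\{1,\dots,\gamma\},\{\gamma+1,\dots,2\gamma\},\dots$

Limits are taken as $k\to\infty$ through values for which $\gamma$ divides $n$.

Let $A$ and $B$ be the biadjacency matrices of $G$ and $H$, acting from left to right. Let $P$ be the orthogonal projection onto the functions that are constant on blocks. The top eigenvalue of $H$ is $d\sqrt\gamma$. Since $\|Bf\|^2=\gamma\|PAf\|^2$, the second largest eigenvalue satisfies
$$\lambda_2(H)=\sqrt\gamma\,\big\|PA|_{\mathbf 1^\perp}\big\|\le\sqrt\gamma\,\lambda_2(G).\tag{1}$$
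The inequality is Proposition 2 of [7].

Throughout, we set
$$a=\sqrt{d-1},\qquad b=\sqrt{\gamma d-1},\qquad \rho=a+b,\qquad \rho^*=2a\sqrt\gamma .$$
The number $\rho$ is the spectral radius of the $(d,\gamma d)$-biregular tree. We always have $\rho^*>\rho$, because
$$(\rho^*-a)^2-b^2=(\sqrt\gamma-1)\big((3\sqrt\gamma-1)a^2-\sqrt\gamma-1\big)>0 .$$
The ratio $\rho^*/\rho$ tends to $2$ when $d$ and $\gamma$ both grow.

A sequence of graphs is *locally tree-like* if, for every $r$, the fraction of left vertices whose ball of radius $r$ contains a cycle tends to $0$.

### 2.2 The additive structure of a rule

For a subspace $W\subseteq\mathbb F_q^k$, define
$$m(W)=\frac1n\,\#\{(y,y'):\ y,y'\text{ lie in the same block and }y-y'\in W\}.$$
Thus $1\le m(W)\le\gamma$. We also define
$$\kappa(\mathcal P)=\max_{\alpha\in\mathbb F_q^*,\ c\in\mathbb F_q^k}\ \frac1n\,\#\{y\in X:\ \alpha y+c\ne y,\ \ \alpha y+c\text{ lies in the block of }y\}.$$
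For $q=2$, this is the frequency of the most popular non-zero difference between merged vectors.

Let $W_j$ be the span of the $j$ least significant coordinates. Its cosets are intervals of $q^j$ integers, separated by $q^{k-j}-1\le n/q^j$ boundaries. Under the consecutive rule, each boundary cuts at most one block and separates at most $\gamma^2/2$ ordered pairs in it. Call a block *$j$-good* if it lies in one coset of $W_j$. For the consecutive rule we obtain
$$m(W_j)\ge\gamma\Big(1-\frac{\gamma}{2q^j}\Big),\qquad \#\{y:\text{ the block of }y\text{ is not $j$-good}\}\le\frac{\gamma n}{q^j}.\tag{2}$$

## 3 Spectral bounds

### 3.1 A lower bound for all matrices

Let $\mathcal T$ be the infinite $d$-regular tree, with its vertices divided into left and right ones.

**Theorem 1.** *Let $S$ be a finite subtree of $\mathcal T$ with $L$ left vertices, $M$ right vertices and spectral radius $\mu$. For all matrices, every rule and every subspace $W$,*
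$$\lambda_2(H)^2\ \ge\ m(W)\,\mu^2-\frac{\gamma d^2L\,|W|^M}{n}.$$

**Corollary 1.** *Fix $q$ and $\gamma$. For the consecutive rule, all $2\le d\le\sqrt k$ and all matrices,*
$$\lambda_2(H)\ \ge\ \Big(1-O\Big(\frac{\log^2d}{\log^2k}\Big)\Big)\,2\sqrt{\gamma(d-1)} .$$

For $d=2$, the number $\rho^*$ equals the top eigenvalue $d\sqrt\gamma$. So consecutive merging with two matrices never gives an expander family.

Table 1 evaluates Theorem 1 with $W=W_j$, the estimate (2), and $S$ a ball of radius $R$ whose leaves are left vertices.

| $(k,d,\gamma)$ | $(R,j)$ | $\rho$ | Theorem 1 | $\rho^*$ |
|---|---|---|---|---|
| $(256,2,3)$ | $(24,10)$ | 3.24 | 3.45 | 3.46 |
| $(96,3,3)$ | $(4,5)$ | 4.24 | 4.33 | 4.90 |
| $(256,3,3)$ | $(5,7)$ | 4.24 | 4.52 | 4.90 |
| $(256,10,15)$ | $(2,16)$ | 15.21 | 16.88 | 23.24 |
| $(1024,10,3)$ | $(3,10)$ | 8.39 | 8.53 | 10.39 |

*Table 1. Lower bounds on $\lambda_2(H)$ for $q=2$ and the consecutive rule, valid for all matrices.*

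The biregular tree also has a gap near zero: the analogue of $BB^*$ has spectrum $[(b-a)^2,(b+a)^2]$. Consecutive merging destroys this gap too.

**Proposition 1.** *Fix $q,d,\gamma$ and suppose that the graphs $G$ are locally tree-like. For the consecutive rule and every $\sigma\in[0,\rho^*]$, the matrix $BB^*$ has an eigenvalue $\sigma^2+o(1)$.*

### 3.2 Growing degree

**Theorem 2.** *Fix $q$, $\gamma\ge3$ and $\epsilon>0$. There is $\delta>0$ such that, for large $k$, the consecutive rule, all $4\le d\le\delta k$ and all matrices,*
$$\lambda_2(H)\ge(1-\epsilon)\,\tau,\qquad\text{where }\ \tau^2=\gamma d+\frac{\gamma^2(d-1)}{\gamma-1}.$$
*Moreover, $\tau/\rho$ is bounded below by a constant larger than $1$ that depends only on $\gamma$.*

Thus, among degrees $d\ge4$, this construction needs $d=\Omega(\log n)$ to come within a factor $1+o(1)$ of $\rho$. The next statement, a direct application of a theorem of Tropp [18], shows that this range cannot be extended much.

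**Proposition 2.** *Let $q=2$, fix $\gamma$, and let $d/k^2\to\infty$. For random matrices and any rule chosen independently of them, $\mathbf E\,\lambda_2(H)\le(1+o(1))\rho$.*

### 3.3 Which rules give tree-like graphs

**Theorem 3.** *Fix $q,d,\gamma$.*

*(a) For every $\kappa_0>0$ there are $r$ and $\epsilon>0$ such that the following holds for large $k$. If $\kappa(\mathcal P)\ge\kappa_0$, then for all matrices at least $\epsilon n$ left vertices of $H$ have a cycle in their ball of radius $r$, and $\lambda_2(H)\ge\rho+\epsilon$.*

*(b) If $\kappa(\mathcal P)\to0$ and the matrices are random and independent of the rule, then $H$ is locally tree-like in probability. For every $\epsilon>0$, the expected number of its eigenvalues above $\rho+\epsilon$ is $o(n)$.*

Part (b) also holds, with the same proof, for $\gamma=1$, where $H=G$ and $\kappa=0$.

There is a simple rule to which (b) applies. Identify $X$ with $\mathbb F_{q^k}^*$ and take as blocks the cosets of its subgroup of order $\gamma$. Suppose that $\gcd(\gamma,q-1)=1$. For $\omega\ne1$ in this subgroup, we have $\omega\notin\mathbb F_q$, so the equation $\omega y=\alpha y+c$ has only one solution. Hence $\kappa\le\gamma/n$.

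### 3.4 The best rule

**Theorem 4.** *Fix $d,\gamma\ge2$. Let $G$ range over a locally tree-like sequence of $d$-regular bipartite graphs with $n\to\infty$ vertices on each side, where $\gamma$ divides $n$. If*
$$\limsup\lambda_2(G)^2<z_0:=\rho^2a/b,$$
*then there are rules, depending on $G$, with $\lambda_2(H)\le\rho+o(1)$. The condition holds if $\lambda_2(G)\le2\sqrt{d-1}+o(1)$. It holds automatically if $\gamma\ge d^2$.*

The proof is an application of the interlacing method of [15]. Similar uses of that method appear in [17] for principal submatrices and in [8] for labellings in the zig-zag product.

**Corollary 2.**

*(i) Let $q=2$, let $d=2^s+1$ with $s\ge1$, and let $\gamma\ge3$ be odd. For infinitely many $k$ there are explicit matrices for which $G$ is Ramanujan and*
$$\lambda_2(H)\to\rho^*\ \text{ for the consecutive rule},\qquad \min_{\mathcal P}\lambda_2(H)\to\rho .$$
*In particular, the factor $\sqrt\gamma$ in (1) is asymptotically attained.*

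*(ii) Fix $q$, $d$ and $\gamma\ge d^2$. For random matrices, $\min_{\mathcal P}\lambda_2(H)\to\rho$ in probability, whereas the consecutive rule gives at least $\rho^*-o(1)$.*

### 3.5 Proof of Theorem 1 and Corollary 1

An *immersion* of a bipartite graph $K$ into $H$ is a homomorphism that preserves sides and is injective on the edges at each vertex. We use the following form of the Alon–Boppana argument.

**Lemma 1.** *If a finite graph $K$ with $\ell$ left vertices and spectral radius $\nu$ immerses into $H$, then $\lambda_2(H)^2\ge\nu^2-\gamma d^2\ell/n$.*

*Proof.* Let $B_K$ be the biadjacency matrix of $K$. Choose a non-zero $f\ge0$ with $B_K^*B_Kf=\nu^2f$. Let $\iota_*$ denote summation over the fibres of the immersion.

The edges at a vertex of $K$ have distinct images. Hence, on non-negative functions, we have the pointwise inequalities $\iota_*B_K\le B\iota_*$ and $\iota_*B_K^*\le B^*\iota_*$. So $F=\iota_*f$ satisfies $B^*BF\ge\nu^2F$ pointwise.

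The function $F$ is supported on at most $\ell$ points, so $\langle F,\mathbf 1\rangle^2\le\ell\|F\|^2$. Therefore
$$\nu^2\|F\|^2\le\|BF\|^2\le\lambda_2(H)^2\|F\|^2+\gamma d^2\,\frac{\langle F,\mathbf 1\rangle^2}{n}\le\Big(\lambda_2(H)^2+\frac{\gamma d^2\ell}{n}\Big)\|F\|^2.\qquad\square$$

Colour the edges of $\mathcal T$ properly with $1,\dots,d$, and fix a left root $o$. Attach a matrix to each vertex by setting $g_o=I$ and $g_v=T_ig_u$ whenever an edge of colour $i$ joins a left vertex $u$ to a right vertex $v$.

For a finite subtree $S$ and a set $C\subseteq X$, define a graph $K(S,C)$ as follows.

- The left vertices are the pairs $(u,x)$, with $u$ a left vertex of $S$ and $x\in C$.
- The right vertices are the pairs $(v,\beta)$, with $v$ a right vertex of $S$ and $\beta$ a block meeting $g_vC$.
- For each edge $uv$ of $S$ and each $x\in C$, an edge of the same colour joins $(u,x)$ to $(v,\beta)$, where $\beta$ is the block of $g_vx$.

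Map $(u,x)$ to $g_ux$ and $(v,\beta)$ to $\beta$, preserving colours. The edges at $(u,x)$ have distinct colours. Two edges of the same colour at $(v,\beta)$ come from different $x$, so their images have different left ends. Thus this map is an immersion into $H$.

*Proof of Theorem 1.* Let $U=\sum_vg_v^{-1}W$, summed over the right vertices of $S$. Then $|U|\le|W|^M$, and $g_vU\supseteq W$ for each such $v$. The non-empty intersections of the cosets of $U$ with $X$ partition $X$. We call them *classes*.

Choose a unit vector $\varphi$ on the left vertices of $S$ whose image $\psi$ under the biadjacency matrix of $S$ has norm $\mu$. For a class $C$, define $f(u,x)=\varphi(u)$ on $K=K(S,C)$. Then
$$\|f\|^2=|C|,\qquad (B_Kf)(v,\beta)=\psi(v)\,|\beta\cap g_vC| .$$

For fixed $v$, the sum $\sum_C\sum_\beta|\beta\cap g_vC|^2$ counts the ordered pairs in a common block whose difference lies in $g_vU$. It is therefore at least $m(W)n$. Consequently
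$$\sum_C\|B_Kf\|^2\ge m(W)\mu^2n=m(W)\mu^2\sum_C|C| .$$
So for some class $C$, the graph $K$ has squared spectral radius at least $m(W)\mu^2$. It has at most $L|W|^M$ left vertices, and Lemma 1 concludes. $\square$

*Proof of Corollary 1.* Let $S$ be a ball of radius $R\ge1$ whose leaves are left vertices. Each right vertex is the end of a walk of length $R-1$ from the centre, so $M\le d^{R-1}$. Likewise $L\le d^R$.

On radial functions, the adjacency matrix of $S$ is that of a path on $R+1$ vertices with edge weights $\sqrt d,a,\dots,a$. Hence $\mu\ge2a\cos\frac{\pi}{R+2}$, as in [16]. Theorem 1 and (2) give, whenever $2q^j\ge\gamma$,
$$\lambda_2(H)^2\ge4\gamma(d-1)\Big(1-\frac{\gamma}{2q^j}\Big)\cos^2\frac{\pi}{R+2}-\frac{\gamma d^{R+2}q^{jd^{R-1}}}{n}.$$
Take $j=\lceil\log_qk\rceil$ and $R=\lfloor\frac12\log_dk\rfloor$. The last term is then exponentially small in $k$, and the claim follows. $\square$

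### 3.6 Proof of Proposition 1

Put $t=\sigma^2/\gamma\in[0,4(d-1)]$. Let $D$ be the square of the adjacency operator of $\mathcal T$, restricted to the right vertices. Its spectrum is $[0,4(d-1)]$. So, given $\epsilon>0$, there is a finitely supported unit vector $\psi$ with $\|(D-t)\psi\|\le\epsilon$.

Let $\Omega$ be the set of right vertices within distance $2$ of the support of $\psi$. Fix $j$ with $2|\Omega|\gamma q^{-j}\le\epsilon^2$. Put $U=\sum_{v\in\Omega}g_v^{-1}W_j$ and define classes as above. We claim that, for large $k$, some class $C$ has both of the following properties.

1. The sets $g_vC$, for $v\in\Omega$, are pairwise disjoint.
2. For all but $\epsilon^2|C|$ points $x\in C$, the blocks of all the $g_vx$, for $v\in\Omega$, are $j$-good.

By (2) and Markov's inequality, the classes with property 2 contain at least $n/2$ points.

If $g_vC$ meets $g_{v'}C$ with $v\ne v'$, then every $x\in C$ satisfies $(g_v-g_{v'})x\in g_vU+g_{v'}U$. At most $|U|^2\,|\ker(g_v-g_{v'})|$ vectors satisfy this. A non-zero vector of the kernel starts two different non-backtracking walks in $G$ of bounded length with the same end. Since $G$ is locally tree-like, the kernel has size $o(n)$. So the classes that fail property 1 contain $o(n)$ points, which proves the claim.

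Let $F=\sum_v\psi(v)\mathbf 1_{g_vC}$. Then $AA^*F=\sum_v(D\psi)(v)\mathbf 1_{g_vC}$, so property 1 gives $\|(AA^*-t)F\|\le\epsilon\|F\|$.

A $j$-good block that meets $g_vC$ is contained in it. Thus $F$ is constant on $j$-good blocks, and property 2 gives $\|F-PF\|\le\epsilon\|F\|$. Since $\|AA^*-t\|\le d^2$, we get
$$\|(PAA^*P-t)PF\|\le(1+d^2)\,\epsilon\|F\|,\qquad \|PF\|\ge(1-\epsilon)\|F\| .$$
The matrix $BB^*$ is unitarily equivalent to $\gamma PAA^*P$ on the range of $P$. As $\epsilon$ is arbitrary, the proposition follows. $\square$

### 3.7 Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Fix integers $j$ and $h$, to be chosen later. Put $\eta=\gamma q^{-j}$ and $U=\sum_{i=1}^dT_i^{-1}W_j$, and define classes as before. Call a pair $(x,i)$ *good* if the block of $T_ix$ is $j$-good. By (2), some class $C$ has $e\ge(1-\eta)d|C|$ good pairs with $x\in C$.

We build a graph $K$ in levels $0,\dots,2h+2$.

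- Level $0$ is $C$.
- Level $1$ consists of the pairs $(i,\beta)$, where $\beta$ is a $j$-good block meeting $T_iC$, and hence contained in it. We join $(i,\beta)$ to the $\gamma$ points of $T_i^{-1}\beta$. This level has $e/\gamma$ vertices.
- Below $(i,\beta)$ we attach the tree of non-backtracking walks in $H$ that leave $\beta$ by one of its $\gamma(d-1)$ edges of colour different from $i$. We cut this tree at level $2h+2$.

By construction $K$ immerses into $H$. It has at most $q^{jd}(\gamma d)^{2h+3}$ vertices.

Consider the one-way infinite path with successive edge weights
$$w_0=\sqrt{\gamma d},\quad w_1=a\sqrt\gamma,\quad w_2=a,\quad w_3=b,\quad w_4=a,\quad w_5=b,\ \dots$$
On the normalized indicators of the levels, the quadratic form of $K$ is that of the initial segment of this path. The only difference is that $w_0$ is replaced by $\sqrt{\gamma e/|C|}\ge\sqrt{1-\eta}\,w_0$.

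Put $s=b/((\gamma-1)a)$. For $\gamma\ge3$ and $d\ge4$,
$$s^2\le\frac{4\gamma-1}{3(\gamma-1)^2}\le\frac{11}{12}.$$
Since $b^2=\gamma a^2+\gamma-1$, we can also write $\tau^2=\gamma a^2+\gamma b^2/(\gamma-1)$. Substitution now shows that
$$z_0=\frac{(\gamma-1)\sqrt d}{\tau},\qquad z_1=\frac{\gamma-1}{\sqrt\gamma},\qquad z_{2i+2}=\frac{\gamma a}{\tau}s^i,\qquad z_{2i+3}=s^i\quad(i\ge0)$$
is a positive eigenvector of the infinite path, with eigenvalue $\tau$.

Truncate this vector at level $l=2h+2$. The quadratic form of the path takes on it the value
$$\tau\sum_{i\le l}z_i^2-w_lz_lz_{l+1}\ \ge\ \tau\Big(\sum_{i\le l}z_i^2-z_l^2\Big),$$
and $z_l^2=s^{2h}z_2^2$. So the spectral radius of $K$ is at least $\sqrt{1-\eta}\,\big(1-(11/12)^h\big)\tau$.

Choose $j$ and $h$ so that this is at least $(1-\epsilon/2)\tau$, and take $\delta=1/(2j)$. For $d\le\delta k$, the error term in Lemma 1 is at most $\gamma d^2(\gamma d)^{2h+3}q^{k/2}/n=o(1)$. This proves the lower bound.

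Finally, $\tau^2-\rho^2=(\gamma-1)a^2(1-s)^2$ and $\rho\le\gamma a$. Hence
$$\frac{\tau^2}{\rho^2}\ge1+\frac{\gamma-1}{\gamma^2}\Big(1-\sqrt{11/12}\Big)^2.\qquad\square$$

*Proof of Proposition 2.* We use [18, Corollary 1.4]. Let $Y$ be a sum of independent centred real $n_1\times n_2$ matrices of norm at most $1$. Let $Z$ be the centred Gaussian matrix with the same covariance, and let $\sigma_*^2$ be the largest variance of $\langle f',Zf\rangle$ over unit vectors $f,f'$. With $\Lambda=\log(n_1+n_2)$, that result states
$$\mathbf E\|Y\|\le\mathbf E\|Z\|+\sqrt{2\Lambda\big(\tfrac13\mathbf E\|Z\|+\sigma_*^2\big)}+\tfrac13\Lambda .$$

The group $GL_k(\mathbb F_2)$ is $2$-transitive on $X$, so its representation on $\mathbf 1^\perp$ is absolutely irreducible. By Schur orthogonality, in any real orthonormal basis the entries of a uniform element are centred and uncorrelated, with variance $1/(n-1)$.

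Take $Y=PA|_{\mathbf 1^\perp}$, viewed as an $(n/\gamma-1)\times(n-1)$ matrix. Then $Z$ has independent entries of variance $\sigma_*^2=d/(n-1)$. The standard bound for Gaussian matrices gives $\mathbf E\|Z\|\le\sqrt d\,(1+\gamma^{-1/2})$. The remaining terms are $O(d^{1/4}\sqrt k+\sqrt{dk/n}+k)=o(\sqrt d)$. Now apply (1). $\square$

### 3.8 Proof of Theorem 3

We need a theorem of Huang and Rahman [12, Theorem 3], which extends the regular case proved in [1]. It concerns an almost surely infinite local limit of finite connected graphs with a common universal cover. If the limit has the same spectral radius as the cover, then it is almost surely isomorphic to the cover. The spectral radius of the limit is the growth rate of the expected number of closed walks at the root.

**Lemma 2.** *Fix $d_1,d_2\ge2$, not both equal to $2$. A sequence of $(d_1,d_2)$-biregular graphs of growing size with $\lambda_2\le\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$ is locally tree-like.*

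*Proof.* The bound is eventually below $\sqrt{d_1d_2}$, so the graphs are connected. All but two of their eigenvalues obey the bound in absolute value. Hence every subsequential local limit has spectral radius at most that of the biregular tree. The reverse inequality holds because closed walks in the tree project injectively. By the quoted theorem, every such limit is the tree. $\square$

*Proof of (a).* Choose $\alpha$ and $c$ attaining $\kappa(\mathcal P)$, and let $Y$ be the set counted in its definition. Fix a finite subtree $S$ containing $o$, with $M\ge4/\kappa_0$ right vertices. Let $U$ be the span of the vectors $g_v^{-1}c$ over these vertices.

Now take as classes the non-empty sets $(\mathbb F_q^*x+U)\cap X$. They partition $X$, and each has at most $q^{M+1}$ points.

If $y\in Y\cap g_vC$, then $\alpha y+c$ is a second point of $g_vC$ in the block of $y$. So at most $|C|-\frac12|Y\cap g_vC|$ blocks meet $g_vC$. Writing $|S|$ for the number of vertices of $S$, the graph $K(S,C)$ thus has
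$$(|S|-1)|C|\ \text{ edges}\qquad\text{and at most}\qquad|S||C|-\tfrac12\sum_v|Y\cap g_vC|\ \text{ vertices}.$$
It therefore contains a cycle whenever $\sum_v|Y\cap g_vC|\ge2|C|$. Call such a class *cyclic*.

We have $\sum_C\sum_v|Y\cap g_vC|=M|Y|\ge4n$. The non-cyclic classes contribute at most $2n$ to this sum, and a cyclic class contributes at most $M|C|$. Hence there are at least $2n/(Mq^{M+1})$ cyclic classes.

Each vertex of $K(S,C)$ is within distance $|S|$ of some $(o,x)$. An immersion sends a cycle to a closed non-backtracking walk, whose image contains a cycle. So each cyclic class contains a left vertex of $H$ with a cycle in its ball of radius $r=|S|(q^{M+1}+1)$. This proves the first assertion.

If the second assertion failed for every $\epsilon>0$, there would be a sequence of such graphs with $\lambda_2(H)\le\rho+o(1)$. This contradicts Lemma 2. $\square$

*Proof of (b).* We reveal the matrices one value at a time, following [6, 7, 9]. Let $\pi$ be a permutation of $X$ whose cycles are the blocks. A walk of length $2\ell$ from a left vertex $x_0$ is described by triples $(i_t,e_t,j_t)$ with $0\le e_t<\gamma$, through
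$$y_t=T_{i_t}x_{t-1},\qquad y_t'=\pi^{e_t}y_t,\qquad x_t=T_{j_t}^{-1}y_t'\qquad(1\le t\le\ell).$$
It is non-backtracking exactly when $(e_t,j_t)\ne(0,i_t)$ and $i_{t+1}\ne j_t$ for all $t$.

Fix $x_0$ and such a sequence of triples. Consider the list $x_0,y_1,y_1',x_1,y_2,\dots$, omitting $y_t'$ when $e_t=0$. We show that it is linearly independent with probability $1-O(\kappa+1/n)$, where the constant depends only on $q$ and $\ell$.

Suppose the list is independent so far. The next matrix, or inverse, is applied to its last vector. By the non-backtracking conditions, this map has so far been revealed only on the span of some *other* vectors of the list. So the result is uniform outside a subspace of dimension at most $2\ell$. Each value therefore has conditional probability $O(1/n)$. In particular, a new $x_t$ or $y_t$ falls in the span of its predecessors with probability $O(1/n)$.

It remains to treat $y_t'$ when $e_t\ne0$. Let $\Sigma$ be the span of the vectors preceding $y_t$. It has bounded size. Dependence means that $y_t'=\alpha y_t+c$ for some $\alpha\in\mathbb F_q$ and $c\in\Sigma$. For $\alpha=0$, each $c$ allows at most one value of $y_t$, because $\pi$ is a bijection. For $\alpha\ne0$, each pair $(\alpha,c)$ allows at most $\kappa n$ values. So dependence has probability $O(\kappa+1/n)$, as claimed.

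If the ball of radius $r$ around $x_0$ contains a cycle, then some non-backtracking walk from $x_0$ of bounded length visits a left vertex twice. There are boundedly many sequences of triples to consider, so this has probability $o(1)$. This proves local tree-likeness.

It follows that $\mathbf E\operatorname{Tr}(B^*B)^p\le(\rho^{2p}+o(1))\,n$ for each fixed $p$. The expected number of eigenvalues above $\rho+\epsilon$ is thus at most $\big((\rho/(\rho+\epsilon))^{2p}+o(1)\big)n$. Let $p\to\infty$. $\square$

### 3.9 Proofs of Theorem 4 and Corollary 2

For a real-rooted polynomial $p$, let $\mathcal G_p(z)=p'(z)/(p(z)\deg p)$. For $w>0$, let $\mathcal K_p(w)$ be the solution of $\mathcal G_p(z)=w$ above the largest root of $p$. We use the following from [15, Theorems 2.7, 3.4, 4.1 and Lemmas 2.5, 3.5].

Let $N,N'$ be real symmetric matrices with $N\mathbf 1=\nu\mathbf 1$ and $N'\mathbf 1=\nu'\mathbf 1$. Write their characteristic polynomials as $(z-\nu)p(z)$ and $(z-\nu')r(z)$. Then the finite free convolution $p\boxplus r$ is real-rooted and satisfies
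$$\mathcal K_{p\boxplus r}(w)\le\mathcal K_p(w)+\mathcal K_r(w)-1/w .$$
Moreover, for some permutation matrix $Q$, the second largest eigenvalue of $N+QN'Q^*$ is at most the second largest root of $(z-\nu-\nu')(p\boxplus r)(z)$.

*Proof of Theorem 4.* Let $P_0$ be the projection of some fixed rule. Take $N=AA^*$ and $N'=-t(I-P_0)$ with $t>0$. Then $P=QP_0Q^*$ is again the projection of a rule, and $N+QN'Q^*=AA^*-t(I-P)$.

This matrix has top eigenvalue $d^2$, with eigenvector $\mathbf 1$. Testing it on the block-constant vectors orthogonal to $\mathbf 1$ shows that its second eigenvalue is at least $\lambda_2(H)^2/\gamma$. Hence, for all $t,w>0$,
$$\min_{\mathcal P}\lambda_2(H)^2/\gamma\le\mathcal K_p(w)+\mathcal K_r(w)-1/w .$$

A fraction $\theta=(n/\gamma-1)/(n-1)\le1/\gamma$ of the roots of $r$ equal $0$, and the others equal $-t$. So $\mathcal K_r(w)\to\theta/w$ as $t\to\infty$. For large $n$, the number $z_0$ exceeds all the roots of $p$. Taking $w=\mathcal G_p(z_0)$ gives
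$$\min_{\mathcal P}\lambda_2(H)^2\le\gamma z_0-\frac{\gamma-1}{\mathcal G_p(z_0)} .\tag{3}$$

Since $G$ is locally tree-like, the distribution of the roots of $p$ converges to the law of the square of a Kesten–McKay variable. The roots stay away from $z_0$, so $\mathcal G_p(z_0)$ converges to the Cauchy transform $\mathcal G$ of this law at $z_0$.

To compute $\mathcal G$, write $\lambda=1/g+a^2g$ with $0<g<1/a$. The Green function of $\mathcal T$ at $\lambda$ is $1/(\lambda-dg)=g/(1-g^2)$. By symmetry of the spectrum, $\mathcal G(\lambda^2)=g/((1-g^2)\lambda)$. The choice $g^2=1/(ab)$ gives $\lambda^2=z_0$ and
$$\mathcal G(z_0)=\frac{b}{(ab-1)(a+b)} .$$
Using $b^2=\gamma a^2+\gamma-1$, the right side of (3) converges to
$$\frac{a+b}{b}\Big(\gamma a(a+b)-(\gamma-1)(ab-1)\Big)=\frac{a+b}{b}\,(b^2+ab)=\rho^2 .$$

For the last two assertions, first note that $z_0>4a^2$, because $(a+b)^2>4ab$. If $\gamma\ge d^2$, then $b\ge da$, and so $z_0>ab+2a^2\ge(d+2)(d-1)\ge d^2\ge\lambda_2(G)^2$. $\square$

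*Proof of Corollary 2.* (i) Morgenstern [19, Theorem 5.13] constructs, for every even $\ell$, an explicit symmetric set of $2^s+1$ generators of $SL_2(\mathbb F_{2^{s\ell}})$ whose Cayley graph is a non-bipartite Ramanujan graph. This group acts transitively on the non-zero vectors of $\mathbb F_{2^{s\ell}}^2$, and the action is $\mathbb F_2$-linear.

Choose a basis over $\mathbb F_2$ to view the generators as matrices $T_i\in GL_k(\mathbb F_2)$, with $k=2s\ell$. Take $\ell$ to be a multiple of the order of $2$ modulo $\gamma$, so that $\gamma$ divides $n$.

The matrix $A$ is symmetric. Its eigenvalues on $\mathbf 1^\perp$ are non-trivial eigenvalues of the Cayley graph, so $\lambda_2(G)\le2\sqrt{d-1}$. For the consecutive rule, (1) and Corollary 1 give $\lambda_2(H)\to\rho^*$. By Lemma 2, $G$ is locally tree-like. Theorem 4 and the lower bound of [10] then give $\min_{\mathcal P}\lambda_2(H)\to\rho$.

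(ii) By Theorem 3(b) with $\gamma=1$, the graph $G$ is locally tree-like in probability. Apply Theorem 4, the lower bound of [10] and Corollary 1. $\square$

## 4 Final comments

For linear Schreier graphs, the merging rule is part of the construction. With fixed parameters, a rule with a popular difference keeps the second eigenvalue away from $\rho$, whatever the matrices. On the Ramanujan graphs of Corollary 2, the consecutive rule is asymptotically the worst of all rules.

The error term in Corollary 1 decays only like $(\log\log n)^{-2}$ for fixed $d$. Our bounds give nothing beyond $\rho$ in the dimensions of the experiments in [7], and that paper does not specify how the vectors were ordered. We therefore do not claim to account numerically for the anomaly reported there. Table 1 shows that the loss is present in graphs indexed by strings of a few hundred bits, where eigenvalues can no longer be checked by computation.

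Two questions remain open. First, for random binary matrices and $\gamma\ge3$, the degree at which consecutive merging becomes asymptotically optimal lies between the orders $\log n$ and $\log^2n$, and we have not located it further. Second, Theorem 3(b) controls all but $o(n)$ eigenvalues. We do not know whether merging the cosets of a multiplicative subgroup gives $\lambda_2(H)\to\rho$ for a fixed number of random matrices.
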